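\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\title{Rate-Optimal Weightings for Local Polynomial Regression\\ in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local polynomial regression of a fixed degree $k\ge1$ is optimized over all non-negative weightings that do not depend on the responses. The data points are random, with density bounded above and below, and the function has H\"older smoothness $s$. The order of the smallest worst-case mean square error is found for every degree, smoothness and dimension, at every point of a convex polytope. The same is done for $C^2$ boundaries and corners, apart from a logarithmic factor in two borderline cases. The weighting affects the exponent of convergence and not only the constant. For local linear regression in dimension $d\ge3$, the optimal exponent tends to $2/3$ as $s$ grows, whereas the classical weightings give $4/(4+d)$. It is also shown that the average of two local linear fits attains the minimax rate for any given smoothness. The only exception is an endpoint in one dimension, where no average improves on the classical rate.
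\end{abstract}

\section{Introduction}

An unknown function $f$ of $d$ variables is observed with noise at $N$ points of a region $\Omega$: $y_i=f(x_i)+\varepsilon_i$. The function has smoothness $s$, and we wish to estimate its value at a point $t$, which may lie on the boundary. Local polynomial regression of degree $k$ finds a polynomial $\widehat p$ which minimizes $\sum_i w_i(y_i-p(x_i))^2$, with weights $w_i\ge0$, and returns $\widehat p(t)$. If $k\ge s-1$, standard weights give a mean square error (MSE) of the minimax order $N^{-2s/(2s+d)}$ (Stone (1980)). In applications the degree is usually fixed at one or two, and the weights are what remains to be chosen.

The known optimal weightings improve constants. In the interior of an interval, the best symmetric weighting is parabolic (M\"uller (1987), Fan (1993)). Its spherical version plays the same role for local linear regression in several dimensions (Fan, Gasser, Gijbels, Brockmann and Engel (1997)). At an end of an interval, Sidorenko and Riedel (1993) and Cheng, Fan and Marron (1997) found that the best weighting is linear. With all of these, the local linear fit has MSE of order $N^{-4/(4+d)}$ however smooth $f$ is. Ruppert and Wand (1994) obtain this order at multivariate boundary points as well.

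The closest work on the order itself is that of Choi and Hall (1998). In the interior of an interval, they gain one order of bias by shifting the weighting of a local linear fit, and two orders by averaging shifted fits. Cheng and Peng (2006) combine multivariate fits to reduce the constant in the variance. For density estimation, Bertin and Klutchnikoff (2026) study singular boundaries when the degree is adequate to the smoothness.

Sidorenko and Riedel also proved that a kernel on the line which satisfies the moment conditions comes from a regression of degree $k$ exactly when it changes sign at most $k$ times. This turns the choice of weights into the choice of a kernel with restricted signs. In several dimensions the restriction is much weaker, because both signs are available near every point of a separating surface.

{\em We determine the order of MSE for the best non-negative weighting, in every dimension, in the interior, on a smooth boundary and at a corner.} The data points are assumed random with density bounded above and below, and a logarithmic factor is left open in two borderline cases on curved boundaries. For example, when $d\ge4$ and $s\ge4$, the best local linear fit has MSE of order
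\begin{equation}\label{example}
N^{-2s/(3s+d-3)}
\end{equation}
both in the interior and on a smooth boundary. This rate never stops improving with $s$, and its limit, $N^{-2/3}$, does not involve the dimension. The weights which attain it are concentrated near a hyperplane.

Section~\ref{MSE} gives the assumptions. Section~\ref{EQ} describes the equivalent kernels. Section~\ref{CONT} exhibits an explicit weighting with the rate (\ref{example}). Section~\ref{OPT} states the main theorem, and Section~\ref{AV} treats averages of fits. Section~\ref{COMP} compares the rates. The longer proofs are in the appendices.

\section{Mean Square Error and the Shape of the Boundary}\label{MSE}

The set $\Omega\subset\mathbb R^d$ is compact. The points $x_1,x_2,\ldots$ are independent, with a common density on $\Omega$ lying between two positive constants. The errors are independent of each other and of the points, with mean zero and variance $\sigma^2>0$. All MSEs are conditional on the data points.

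Fix $s>0$ and $M>0$. The class $\mathcal F$ consists of the functions on $\mathbb R^d$ whose derivatives of order less than $s$ are bounded by $M$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $M$. Every polynomial of a given degree with small enough coefficients agrees on $\Omega$ with a member of $\mathcal F$.

Let $\mathcal P_k$ be the polynomials of total degree at most $k$. A {\em weighting} is a vector $w\ge0$ for which all weighted least squares fits $\widehat p\in\mathcal P_k$ have the same value at $t$. It may depend in any way on the data points and on $\Omega,s,M,\sigma$, but not on the responses. We study
\[
\mathcal E_N=\inf_w\ \sup_{f\in\mathcal F}\ E\,\big(\widehat p(t)-f(t)\big)^2 .
\]

We say that $t\in\Omega$ has {\em codimension} $m$ in either of two situations:
\begin{itemize}
\item near $t$, the region coincides with a $d$-dimensional convex polytope, and $t$ is in the relative interior of a face of dimension $d-m$;
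\item near $t$, the region is $\{\phi_1\ge0,\ldots,\phi_m\ge0\}$, where the $\phi_j$ are $C^2$, vanish at $t$, and have linearly independent gradients there.
\end{itemize}
Thus $m=0$ is the interior, $m=1$ is a smooth boundary, and $m\ge2$ is a corner.

We put $t=0$ and write $x=(x^{(1)},\ldots,x^{(d)})$, $\bar x=(x^{(1)},\ldots,x^{(m)})$ and $x'=(x^{(2)},\ldots,x^{(d)})$. After a linear change of variables, which affects only constants, the region has two properties.
\begin{itemize}
\item[(G1)] There is a polynomial $\rho\in\mathcal P_2$ with $\rho(0)=0$ and $\rho(x)\ge|\bar x|+|x|^2$ on $\Omega$.
\item[(G2)] There is an open ball $U$ inside the unit ball, whose center $p_*$ has its last $d-m$ coordinates zero, such that $DU\subset\Omega$ whenever $D={\rm diag}(\lambda,\ldots,\lambda,b,\ldots,b)$ has $m$ entries $\lambda$ and $0<b^2\le\lambda\le b\le1$.
\end{itemize}
Indeed, a polytope is locally the product of a pointed cone in $\mathbb R^m$ with $\mathbb R^{d-m}$. Take for $\rho$ a linear form which dominates $|\bar x|$ on the cone, plus $C|x|^2$, and take for $U$ a small ball inside the product. In the second situation, choose coordinates with $\phi_j=x^{(j)}+O(|x|^2)$. Take $\rho=\sum_{j\le m}x^{(j)}+C|x|^2$, and let $U$ have a small radius $a$ and center $(2a,\ldots,2a,0,\ldots,0)$.

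The letters $c,C$ denote positive non-random constants which do not depend on $N$. We write $A\asymp B$ when $c\le A/B\le C$.

\section{Equivalent Kernels in Several Dimensions}\label{EQ}

A kernel is a vector $K=(K_i)$. It gives the estimate $\sum K_iy_i$, whose variance is $\sigma^2\|K\|_2^2$. We write $K(g)=\sum K_ig(x_i)$. The kernel {\em reproduces} a space of functions if $K(g)=g(0)$ on that space. It {\em conforms} to a polynomial $P$ if $K_iP(x_i)>0$ whenever $K_i\ne0$. Non-negative combinations of kernels which conform to $P$ also conform to $P$.

The next statement is the multivariate form of Theorem~3 of Sidorenko and Riedel (1993), and rests on the same idea. An earlier univariate version is due to Henderson; see Loader (1999, Chapter~1).

\medskip
\noindent{\bf Theorem~1.}
{\em A kernel gives the same estimate as the regression of degree $k$ with some weighting if and only if it reproduces $\mathcal P_k$ and conforms to some $P\in\mathcal P_k$.}
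\medskip

To see this, let $w$ be a weighting. Evaluation at $0$ vanishes on the null space of the form $\langle p,q\rangle=\sum w_ip(x_i)q(x_i)$ on $\mathcal P_k$, so it equals $\langle P,\cdot\rangle$ for some $P$. Put $K_i=w_iP(x_i)$. Conversely, given $K$ and $P$, put $w_i=K_i/P(x_i)$ where $K_i\neq0$, and $w_i=0$ elsewhere. In both cases every minimizer satisfies $\sum w_iP(x_i)(y_i-\widehat p(x_i))=0$. Hence $\sum K_iy_i=K(\widehat p)=\widehat p(0)$.

\section{An Explicit Weighting in the Continuum Limit for $k=1$}\label{CONT}

This section shows the mechanism and is not used in the proofs. Take an interior point and uniformly spread data, and replace sums by integrals. Let $d\ge2$ and $s\ge4$.

Choose a bounded, even, compactly supported kernel $\kappa$ on $\mathbb R^{d-1}$ which reproduces the polynomials of degree less than $s$. It necessarily takes both signs. For a halfwidth $H$ and a thickness $\eta$, set $\xi_0=\frac23\eta\int|\kappa|$ and $P(x)=\xi_0-x^{(1)}$, and define
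\begin{equation}\label{W}
W(x)=\begin{cases}|\kappa(x'/H)|&\text{if }\ 0<P(x)\,{\rm sign}\,\kappa(x'/H)<\eta,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
This is a non-negative weighting of fixed shape with two scale parameters. It lies on one side of the hyperplane $P=0$ where $\kappa$ is positive, and on the other side where $\kappa$ is negative.

For $K=2WP/(\eta^2H^{d-1})$ we find
\[
\int K\,dx^{(1)}=\frac{\kappa(x'/H)}{H^{d-1}},\qquad
\int KP\,dx^{(1)}=\frac{2\eta\,|\kappa(x'/H)|}{3H^{d-1}} .
\]
So $K$ reproduces $1$, $x'$ and $P$, and it is the equivalent kernel of $W$. Write $f(x)=f(\xi_0,x')+P(x)g(x)$. The first term is smoothed by $\kappa$ and has bias $O(H^s)$. The second has bias $\int KP\,(g-g(0))=O(\eta^2+\eta H^2)$, because $|\kappa|$ is even. The variance is of order $1/(N\eta H^{d-1})$. The choice $\eta=H^{s-2}$, $H=N^{-1/(3s+d-3)}$ gives (\ref{example}).

\section{Optimal Weightings in the Interior and at the Boundary}\label{OPT}

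Define an exponent $\gamma$ by the following table.
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{c|c|c}
\text{position of }t&\text{smoothness}&\gamma\\ \hline
m=0& s\le k+2& d/s\\
& s>k+2&\min\Big\{\dfrac d{k+2},\ \dfrac{d-1}s+\dfrac{s-2}{ks}\Big\}\\[4pt] \hline
m=1& s\le k+1& d/s\\
& k+1<s\le2k+2&\dfrac{d-1}s+\dfrac1{k+1}\\
& s>2k+2&\min\Big\{\dfrac{d+1}{2k+2},\ \dfrac{d-1}s+\dfrac{s-2}{ks}\Big\}\\[4pt] \hline
m\ge2& s\le k+1& d/s\\
& s>k+1&\dfrac{d-1}s+\dfrac{s-1}{ks}
\end{array}
\]
We call the following cases {\em borderline}:
\begin{itemize}
\item[(i)] $k(d-1)=2$, and either $m=0,\ s>k+2$ or $m=1,\ s>2k+2$;
\item[(ii)] $k=1$, $m=2$ and $s>2$.
\end{itemize}
Put $\ell_N=\log N$ in the borderline cases and $\ell_N=1$ otherwise.

\medskip
\noindent{\bf Theorem~2.}
{\em In the setting of Section~\ref{MSE}, let $d\ge1$, $k\ge1$, $s>0$, and let $t$ have codimension $m$. In the borderline cases with $m=1$, assume that the boundary is flat near $t$. Then with probability one, for all large $N$,
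\[
c\,(N\ell_N)^{-2/(2+\gamma)}\ \le\ \mathcal E_N\ \le\ C\,(N\ell_N)^{-2/(2+\gamma)} .
\]
Without the flatness assumption, the lower bound still holds, and the upper bound holds with $\ell_N$ replaced by $1$.}
\medskip

The lower bound is proved in Appendix~A. It shows that a kernel with bias much smaller than $\delta$ must have substantial mass where $|x|^s\le\delta$ and $|P|\rho\le\delta$, for a normalized $P\in\mathcal P_k$. The volume of this set limits the number of useful observations. Appendix~B constructs a matching weighting from $k$ parallel layers. In the borderline cases, about $\log N$ different scales are equally informative, and Appendix~C combines them in a single weighting.

Comparing the entries of the table gives

\medskip
\noindent{\bf Corollary~3.}
{\em In the setting of Section~\ref{MSE}, with $k\ge1$:

(a) Some weighting attains the minimax rate if and only if $s\le k+2$ at an interior point, and if and only if $s\le k+1$ at a point with $m\ge1$.

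(b) If $s>k+1$, then $\mathcal E_N=o(N^{-(2k+2)/(2k+2+d)})$ unless $d=m=1$.

(c) If $k(d-1)>2$, a smooth boundary point has the same rate as an interior point if and only if $s\le k+1$ or $s\ge2k+2$.

(d) If $k(d-1)\ge2$, the exponent $2/(2+\gamma)$ tends to $2k/(2k+1)$ as $s\to\infty$, for every $m$.}

\section{Averages of Two Regressions}\label{AV}

An average of equivalent kernels need not conform to any polynomial of degree $k$. Two fits already suffice to remove the loss in Theorem~2.

\medskip
\noindent{\bf Theorem~4.}
{\em In the setting of Section~\ref{MSE}, let $k\ge1$, $s>0$, and let $t$ have codimension $m$. The following statements hold with probability one for all large $N$.

(a) If $(d,m)\ne(1,1)$, there are two weightings such that the average of the two fits of degree $k$ has MSE at most $CN^{-2s/(2s+d)}$ on $\mathcal F$.

(b) If $(d,m)\ne(1,1)$, the same bound is attained by one fit to half of the data. Its weights are non-negative and depend on one number computed from the responses of the other half.

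(c) If $\Omega$ is an interval and $t$ is an endpoint, there is a fixed $f\in\mathcal F$ at which every convex combination of fits of degree $k$, with any weightings, has MSE at least $cN^{-(2k+2)/(2k+3)}$.}
\medskip

Part (a) carries the averaging idea of Choi and Hall (1998) from four derivatives to any number, and to boundaries and corners in any dimension. The bound in (c) holds even if the weights are chosen with knowledge of $f$. The proof is in Appendix~D.

\section{Comparison of the Rates}\label{COMP}

The table lists the exponent $a$ in ${\rm MSE}\asymp N^{-a}$ for local linear regression with $s=4$. The three middle columns refer to the best single weighting. The asterisk marks a logarithmic gain.
\[
\begin{array}{c|c|ccc|c}
d&\text{classical}&\text{interior}&\text{smooth boundary}&\text{vertex}&\text{minimax}\\ \hline
1&4/5&6/7&4/5& &8/9\\
2&2/3&3/4&8/11&2/3^{\,*}&4/5\\
4&1/2&8/13&8/13&4/7&2/3\\
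10&2/7&8/19&8/19&2/5&4/9
\end{array}
\]
For $d\ge4$, the best local linear fit has the minimax rate of dimension $d+1$ in the interior and on a smooth boundary, and that of dimension $d+2$ at a corner.

These are comparisons of orders. Our constants depend on $d$ and $s$, and the weightings use the value of $s$. We make no claim about the sample size at which they overtake the classical ones.

\section{Conclusion}

In Section~\ref{OPT}, we have found how much a regression of fixed degree can gain from its weights when the design density is bounded above and below. The answer is exact up to constants at every point of a convex polytope. On curved smooth boundaries it is exact except for a logarithm when $(d,k)$ is $(3,1)$ or $(2,2)$ and $s>2k+2$. In Section~\ref{AV}, we have shown that two fits recover the minimax rate. The end of an interval is the exception in both sections. Among the points considered, it is the only one where extra smoothness leaves the rate unchanged, so that the choice of weighting is a question about constants. We have not treated derivatives, or estimation points which approach the boundary as $N$ grows.

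\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix~A. The Lower Bound in Theorem~2}

Put $\delta=(N\ell_N)^{-1/(2+\gamma)}$ and $H=\delta^{1/s}$. Let $\lambda_0=H^2$ if $m=0$, and $\lambda_0=H$ otherwise. For $0<\lambda\le\lambda_0$, let $D_\lambda$ be the matrix in (G2) with $b=\min(\sqrt\lambda,H)$. Its first entry, $\omega$, is the smallest, and $\|D_\lambda\|\le b$. Define
\[
v(\lambda)=\det D_\lambda\cdot\min\{1,\ (\delta/\lambda)^{1/k}/\omega\}.
\]

\noindent{\bf Lemma~5.}
{\em The maximum of $v$ is $\delta^\gamma$. It is attained on a nondegenerate interval exactly in the borderline cases, and $\sum_{j\ge0}v(2^{-j}\lambda_0)\le C\delta^\gamma\ell_N$.}

\medskip
\noindent{\bf Proof.}
Write $\lambda=\delta^\alpha$. Then $\alpha\ge\alpha_0$, where $\alpha_0=2/s$ for $m=0$ and $\alpha_0=1/s$ otherwise. We have $v=\delta^{\Gamma(\alpha)}$ with
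\[
\Gamma(\alpha)=\begin{cases}
(d-1)\frac\alpha2+\max\{\frac\alpha2,\frac{1-\alpha}k\},&m=0,\\[4pt]
(m-1)\alpha+(d-m)\max\{\frac\alpha2,\frac1s\}+\max\{\alpha,\frac{1-\alpha}k\},&m\ge1.
\end{cases}
\]
This function is convex and piecewise linear. It is strictly increasing beyond $\alpha_1$, where $\alpha_1=2/(k+2)$ for $m=0$ and $\alpha_1=1/(k+1)$ otherwise. If $\alpha_1\le\alpha_0$, the minimum is $\Gamma(\alpha_0)=d/s$.

Otherwise consider $[\alpha_0,\alpha_1]$. For $m=0$ the slope is $\frac{d-1}2-\frac1k$. For $m=1$ it is $-\frac1k$ to the left of $2/s$ and $\frac{d-1}2-\frac1k$ to the right. For $m\ge2$ the initial slope is $m-1-\frac1k\ge0$. Evaluating $\Gamma$ at $\alpha_0$, $2/s$ and $\alpha_1$ gives the table, and a zero slope occurs exactly in cases (i) and (ii).

Away from the maximizing set, the terms of the sum decay geometrically. A maximizing interval contains $O(\log N)$ terms. \hfill$\Box$

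\medskip
We use the inequality of Brudnyi and Ganzburg (1973). If $B\subset\mathbb R^d$ is a convex body, $S\subset B$ has positive measure and $P\in\mathcal P_k$, then
\begin{equation}\label{BG}
\sup_B|P|\le(4d\,|B|/|S|)^k\sup_S|P| .
\end{equation}

Call $P\in\mathcal P_k$ normalized if its largest coefficient has modulus one, and set
\[
S(P,a)=\{x\in\Omega:\ |x|\le H,\ |P(x)|\rho(x)\le a\}.
\]
For $\lambda=2^{-j}\lambda_0$, consider the part of $S(P,2\delta)$ where $\lambda/2<\max(|\bar x|,|x|^2)\le\lambda$. These parts cover the set except for the origin. Each lies in the box $D_\lambda[-1,1]^d$, and (G1) gives $|P|\le4\delta/\lambda$ on it. The box contains $[-\omega,\omega]^d$, so the supremum of $|P|$ over the box is at least $c\,\omega^k$. By (\ref{BG}), the part has volume at most $Cv(\lambda)$. Lemma~5 gives
\[
|S(P,2\delta)|\le C\delta^\gamma\ell_N=C/(N\delta^2).
\]

Choose a net of normalized polynomials, of size polynomial in $N$, such that every normalized $P$ has a member $P'$ with $|P-P'|\rho\le\delta$ on $\Omega$. Then $S(P,\delta)\subset S(P',2\delta)$. By Chernoff's bound, each of the latter sets contains at most $C\delta^{-2}$ data points, except with probability $\exp(-c\delta^{-2})$. By the Borel--Cantelli lemma, almost surely for large $N$, every $S(P,\delta)$ contains at most $C\delta^{-2}$ data points.

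Now take any weighting. By Theorem~1, its kernel $K$ conforms to a normalized $P$. Fix a smooth $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. For a small constant $c_0$, the function
\[
f(x)=c_0\big(\delta\chi(x/H)-P(x)\rho(x)\big)
\]
agrees on $\Omega$ with a member of $\mathcal F$. (Testing a positive measure against a non-negative quadratic is the classical saturation argument of Korovkin (1960); compare M\"uller (1985).) Put $S=S(P,\delta)$. Then $f(0)=c_0\delta$ and $K_if(x_i)\le c_0\delta|K_i|\,1_S(x_i)$, so
\[
f(0)-K(f)\ge c_0\delta\Big(1-\sum_{x_i\in S}|K_i|\Big).
\]
If the sum is at most $1/2$, the bias has modulus at least $c_0\delta/2$. Otherwise the Cauchy--Schwarz inequality gives $\|K\|_2^2\ge c\delta^2$. In both cases the MSE is at least $c\delta^2$. \hfill$\Box$

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix~B. Construction of the Weighting}

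A {\em cell} is a non-random subset of $\Omega$. For each $N$ we use $O(\log N)$ cells $G$, all with $N|G|\ge N^c$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely for large $N$ each contains $\asymp N|G|$ data points. Let $A_G$ be the kernel which averages over these points. Then $\|A_G\|_2^2\le C/(N|G|)$.

If $d=m=1$, then $\gamma=1/\min(s,k+1)$. Ordinary least squares on the interval of length $\delta^\gamma$ next to $t$ has bias $O(\delta)$ and variance $O(1/(N\delta^\gamma))$, since its rescaled Gram matrix is bounded below. We exclude this case from now on.

Let $r=k+\lceil s\rceil$. We use coordinates $(\xi,x')$, where $\xi=x^{(1)}-\tau x^{(2)}$ and $\tau$ is bounded; for $d=1$, $\xi=x$. Let $\mathcal R$ be the space of polynomials of degree less than $k$ in $\xi$ and at most $r$ in $x'$.

\medskip
\noindent{\bf Lemma~6.}
{\em Let $P\in\mathcal P_k$ have bounded coefficients, the coefficient of $\xi^k$ being $\pm1$. Suppose that $K$ conforms to $P$, reproduces $\mathcal R$, is supported in $|x|\le H$, and has $\|K\|_1\le C$. Suppose also that
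\begin{equation}\label{mom}
K(P)=P(0),\qquad |K(Px)|\le C\delta,\qquad K(P|x|^2)\le C\delta .
\end{equation}
Then $K$ is the equivalent kernel of a weighting, and its bias on $\mathcal F$ is $O(\delta)$.}

\medskip
\noindent{\bf Proof.}
Divide $Q\in\mathcal P_r$ by $P$ as a polynomial in $\xi$. This gives $Q=Pg+R$ with $R\in\mathcal R$, and hence
\[
K(Q)-Q(0)=K\big(P\,(g-g(0))\big).
\]
For $Q\in\mathcal P_k$ the quotient is constant, so $K$ reproduces $\mathcal P_k$ and Theorem~1 applies. For the Taylor polynomial $Q$ of $f\in\mathcal F$, the quotient has bounded coefficients. Since $K_iP(x_i)\ge0$, the right side is $O(\delta)$ by (\ref{mom}). The Taylor remainder contributes $O(H^s\|K\|_1)=O(\delta)$. \hfill$\Box$

\medskip
The next lemma says that signs are unrestricted along the zero set of $P$.

\medskip
\noindent{\bf Lemma~7.}
{\em Let $Z$ be a finite set of nodes such that $\|R\|=\max_{\zeta\in Z}|R(\zeta)|$ is a norm on $\mathcal R$. Suppose that each node has two cells $G_\zeta^\pm$, on which $\pm P>0$ and $|R(x)-R(\zeta)|\le\|R\|/2$ for all $R\in\mathcal R$. Then every linear functional $\Lambda$ on $\mathcal R$ is represented by a kernel $K$ which conforms to $P$, is supported in these cells, and satisfies
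\[
\|K\|_1\le2\|\Lambda\|,\qquad \|K\|_2^2\le C\|\Lambda\|^2/(N\min|G_\zeta^\pm|).
\]}

\noindent{\bf Proof.}
The kernels $A_{G_\zeta^+}$ and $-A_{G_\zeta^-}$ conform to $P$. For each $R$, one of them takes a value at least $\|R\|/2$ on $R$. By separation, their convex hull contains the ball of radius $1/2$ in the dual of $\mathcal R$. So $\Lambda$ is $2\|\Lambda\|$ times a convex combination of them. \hfill$\Box$

\medskip
\noindent{\bf Scales.}
Take $\lambda=\delta^\alpha$, where $\alpha$ minimizes $\Gamma$. Put $D=D_\lambda$ and $\tilde x=D^{-1}x$. For $d\ge2$, fix $p\in U$ with $p^{(2)}\ne0$, and set
\[
u=\tilde x^{(1)}-(p^{(1)}/p^{(2)})\,\tilde x^{(2)},\qquad z=(\tilde x^{(2)},\ldots,\tilde x^{(d)}).
\]
For $d=1$, set $p=0$ and $u=\tilde x$, and omit $z$. The hyperplane $u=0$ passes through the origin and meets $U$ at $p$. Since $\omega$ is the smallest entry of $D$, the coordinate $\xi=\omega u$ has the required form. Put
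\[
\beta=\beta_0\min\{1,(\delta/\lambda)^{1/k}/\omega\},\qquad \eta=\beta\omega,\qquad P=\prod_{j=1}^k(j\eta-\xi).
\]
Then $0<P(0)\lambda\le C\delta$ and $\beta\det D=\beta_0\delta^\gamma$.

Fix a finite set $Z'$ of values of $z$, close to that of $p$, on which no nonzero polynomial of degree at most $r$ vanishes. Fix also $p_0,\ldots,p_d\in U$, off the hyperplane $u=0$, whose simplex contains $p_*$ in its interior. Choose the constant $\beta_0$, and then a constant $\theta$, so small that:
\begin{itemize}
\item for $z'\in Z'$, the set $|u|\le(k+1)\beta_0$, $|z-z'|<\theta$ lies in $U$, and (if $d\ge2$) on it $\frac12<\tilde x^{(2)}/p^{(2)}<2$;
\item the balls $|\tilde x-p_l|<\theta$ lie in $U$, and on them $|u|\ge2k\beta_0$.
\end{itemize}
We shall decrease $\theta$ further. The constants in terms written $O(\theta)$ do not depend on $\theta$ or $N$. For any kernel define
\[
\mu(K)=\big(K(P),\,K(P\tilde x)\big)/P(0)\ \in\ \mathbb R^{1+d}.
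\]

\noindent{\bf The layers.}
The nodes are the points $(\xi/\eta,z)=(j,z')$ with $1\le j\le k$ and $z'\in Z'$. The two cells of a node are
\[
0<\pm(\xi/\eta-j)<\theta,\qquad|z-z'|<\theta .
\]
They lie in $DU\subset\Omega$ and have volume $\asymp\delta^\gamma$. The polynomial $P$ has opposite signs on them, and $|P|/P(0)=O(\theta)$ there. In the coordinates $(\xi/\eta,z)$, neither $\mathcal R$ nor the nodes depend on $N$. Thus Lemma~7 applies for small $\theta$, and evaluation at the origin has bounded norm. We obtain a conforming kernel $K^*$ which reproduces $\mathcal R$, with
\begin{equation}\label{Kstar}
\|K^*\|_1\le C,\qquad\mu(K^*)=O(\theta),\qquad\|K^*\|_2^2\le C/(N\delta^\gamma).
\end{equation}

\noindent{\bf The correcting kernels.}
Let $G_l$ be the cell $|\tilde x-p_l|<\theta$. Let $B_l^0$ be $A_{G_l}$ multiplied pointwise by $P(0)/P$. This kernel conforms to $P$, and $\mu(B_l^0)=(1,p_l)+O(\theta)$.

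On $G_l$ we have $P(0)/|P|\le C\beta^k$, and $|R|\le C\beta^{1-k}\|R\|$ for $R\in\mathcal R$. So $B_l^0$ has norm $O(\beta)$ as a functional on $\mathcal R$. Add to it the kernel from Lemma~7 which represents the opposite functional. The sum $B_l$ conforms to $P$, vanishes on $\mathcal R$, and satisfies
\begin{equation}\label{Bl}
\|B_l\|_1\le C,\qquad\mu(B_l)=(1,p_l)+O(\theta),\qquad\|B_l\|_2^2\le C\beta^2/(N\delta^\gamma).
\end{equation}

\noindent{\bf Assembly.}
The linear system
\begin{equation}\label{sys}
\mu(K^*)+\sum_{l=0}^da_l\,\mu(B_l)=(1,p_*)
\end{equation}
differs by $O(\theta)$ from the system for the barycentric coordinates of $p_*$. For small $\theta$ it therefore has a solution with $0<a_l<2$. The kernel $K=K^*+\sum a_lB_l$ conforms to $P$ and reproduces $\mathcal R$.

By (\ref{sys}), $K(P)=P(0)$ and $|K(Px)|=P(0)|Dp_*|\le P(0)\lambda\le C\delta$. On the support, $|x|\le H$ and $|x|^2\le\lambda$, so also $K(P|x|^2)\le C\delta$. By Lemma~6, the weighting $w_i=K_i/P(x_i)$ has MSE at most
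\[
C\delta^2+C/(N\delta^\gamma).
\]
This is $O(\delta^2)$ when $\ell_N=1$. In the borderline cases, the same construction with $\delta=N^{-1/(2+\gamma)}$ gives the upper bound without the logarithm, and it needs no flatness.

\section*{Appendix~C. The Borderline Cases}

Now $\ell_N=\log N$, and we must reduce the variance by this factor. Keep the notation of Appendix~B, and take $\alpha$ in the interior of the interval where $\Gamma$ is minimal. By the proof of Lemma~5, there is $c_1\in(0,1)$ such that $\beta\le\delta^{c_1}$ and:
\begin{itemize}
\item in case (i), $b=\sqrt\lambda\le\delta^{c_1}H$;
\item in case (ii), $\lambda\le\delta^{c_1}H$, and $b=H$ if $d>2$.
\end{itemize}
In case (i), the region coincides near the origin with the whole space or a half-space. So any dilate of $DU$ which stays in $|x|\le H$ lies in $\Omega$.

\medskip
\noindent{\bf Degree one.}
Here $P=\eta-\xi$, and $\mathcal R$ consists of polynomials in $x'$. In case (i), where $d=3$, let $L$ multiply all coordinates by $4$. In case (ii), let $L$ multiply the first two coordinates by $16$, so that $L^jD=D_{16^j\lambda}$. Let $1\le j\le J=\lfloor\log_{16}\delta^{-c_1}\rfloor$. In both cases $L^jDU\subset\Omega$, and on this set
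\[
|x|\le H,\qquad|\tilde x|\le16^j,\qquad|x|^2\le16^j\lambda .
\]

Define the nodes and cells of level $j$ by applying $L^j$ to the $x'$ coordinates of the original ones, and replacing the condition on $\xi$ in the cells by
\[
0<\pm(\xi-\eta)<16^{-j}\theta\eta .
\]
The nodes keep $\xi=\eta$. The preimages of these cells under $L^j$ have $|u|\le2\beta$, so the cells lie in $L^jDU$. They have the same volume as the original cells. Cells of different levels are disjoint, since their ranges of $x^{(2)}$ are disjoint.

Lemma~7 gives a conforming kernel $K^{[j]}$ on the cells of level $j$ which reproduces $\mathcal R$. The norm of evaluation at the origin is the same at every level. On these cells $|P|/P(0)\le16^{-j}\theta$. Hence $K^{[j]}$ satisfies (\ref{Kstar}) and $K^{[j]}(P|x|^2)\le C\delta$.

Take $K^*=J^{-1}\sum_jK^{[j]}$, and keep the kernels $B_l$. The assembly (\ref{sys}) and Lemma~6 apply as before. By disjointness, the variance is at most
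\[
C(J^{-1}+\beta^2)/(N\delta^\gamma)\le C\delta^2 .
\]

\noindent{\bf Degree two.}
Here $d=2$, and we replace the parallel lines by two lines crossing at a small angle. Put
\[
T=\delta^{-c_1/8},\qquad X=\xi/\eta-1,\qquad Y=\tilde x^{(2)}/p^{(2)},\qquad P=\eta^2(X^2-T^{-6}Y^2).
\]
Since $\eta\le b$, this polynomial meets the hypothesis of Lemma~6. Also $P(0)\lambda=\eta^2b^2\le\delta$. A unit of area in $(X,Y)$ corresponds to volume $\asymp\delta^\gamma$.

If $1\le Y\le3T^7$ and $|X|\le Y$, then $\tilde x/Y$ is within $2\beta$ of $p$, and so lies in $U$ for large $N$. Such points belong to $\Omega$ and satisfy $|\tilde x|\le Y$ and $|x|\le bY\le H$. The outer and inner cells below consist of such points.

{\em Outer cells.} In the coordinates $(X/T^4,Y/T^7)$, take the nodes $(\pm\zeta,\zeta)$, where $\zeta$ runs over $r+1$ fixed numbers in $[1,2]$. They lie on $P=0$. They define a norm on $\mathcal R$, whose members are affine in $X$. The two cells of a node are given by $|Y/T^7-\zeta|<\theta$, with $X$ within $T^{-14}$ of the corresponding line $X=\pm T^{-3}Y$, on one side or the other. They have area $\asymp T^{-7}$, and $|P|/P(0)\le CT^{-10}$ on them.

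By Lemma~7, any functional of norm $O(T^{-4})$ is represented by a conforming kernel $F$ with $\|F\|_1\le CT^{-4}$. Consequently
\[
\mu(F)=O(T^{-7}),\qquad F(P|x|^2)\le C\delta,\qquad\|F\|_2^2\le C/(TN\delta^\gamma).
\]
We call such an $F$ an outer correction.

{\em Inner cells.} For $0\le j<J=\lfloor\log_2T\rfloor$, let $I_j$ be the cell
\[
2^j<Y<2^{j+1},\qquad\theta2^{-j}<X<2\theta2^{-j}.
\]
These cells are disjoint and have area $\theta$. For large $N$ we have $0<P/P(0)\le4\theta^24^{-j}$ on $I_j$. Thus $A=J^{-1}\sum_jA_{I_j}$ conforms to $P$, and
\[
\mu(A)=O(\theta),\qquad A(P|x|^2)\le C\delta,\qquad\|A\|_2^2\le C/(JN\delta^\gamma).
\]
In the coordinates $(X/T^4,Y/T^7)$, the inner cells and the estimation point all lie within $O(T^{-4})$ of $(0,0)$. So the functional $R\mapsto R(t)-A(R)$ has norm $O(T^{-4})$. Let $K^*$ be $A$ plus the outer correction which represents this functional. Then $K^*$ reproduces $\mathcal R$.

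{\em Correcting kernels.} Define $B_l^0$ as in Appendix~B, with the new $P$. On $G_l$ we have $|X|\asymp1/\beta$ and $|Y|\le C$. Hence $P(0)/P\asymp\beta^2$ and $|R|\le C\|R\|/\beta$ there. The norm of $B_l^0$ on $\mathcal R$ is $O(\beta)=O(T^{-4})$, so an outer correction turns it into a conforming kernel $B_l$ which vanishes on $\mathcal R$.

For large $N$, $\mu(K^*)=O(\theta)$ and $\mu(B_l)=(1,p_l)+O(\theta)$. The assembly (\ref{sys}) and Lemma~6 give a weighting with bias $O(\delta)$ and variance at most
\[
C(J^{-1}+T^{-1}+\beta^2)/(N\delta^\gamma)\le C\delta^2 .
\]
This completes the proof of Theorem~2. \hfill$\Box$

\section*{Appendix~D. Proof of Theorem~4}

\noindent{\bf Part (a).}
Put $H=N^{-1/(2s+d)}$ and $r=k+\lceil s\rceil$. Let $\mathcal C=\bigcup_{h>0}hU$, an open cone. By (G2), any compact subset of $\mathcal C$, multiplied by $H$, lies in $\Omega$ for large $N$. Since $(d,m)\ne(1,1)$, some nonzero linear form $u$ vanishes at a point of $U$. It then takes all real values on $\mathcal C$. Put
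\[
P_1=(1-u)\prod_{j=2}^k(j-u),\qquad P_2=(1+u)\prod_{j=2}^k(j-u).
\]
Both are positive at the origin, and their leading terms are opposite.

On the space $\mathcal V=\{(Q_1,Q_2)\in\mathcal P_r\times\mathcal P_r:\ Q_1-Q_2\in\mathcal P_k\}$, consider the functionals
\[
\Lambda=Q_1(0)+Q_2(0),\qquad\Lambda_{j,x}=P_j(x)Q_j(x)\quad(j=1,2;\ x\in\mathcal C).
\]
We claim that $\Lambda$ is interior to the convex cone generated by the $\Lambda_{j,x}$. By separation, it suffices to show that $\Lambda>0$ at every nonzero pair for which $P_1Q_1\ge0$ and $P_2Q_2\ge0$ on $\mathcal C$.

The polynomial $P_j$ changes sign across $k$ distinct hyperplanes, each of which meets $\mathcal C$. So $Q_j$ vanishes on them, and $Q_j=P_jg_j$ with $g_j\ge0$ on $\mathcal C$. Suppose that the larger degree, $n$, of $g_1$ and $g_2$ is positive. Their homogeneous parts $\widehat g_1,\widehat g_2$ of degree $n$ are non-negative on $\mathcal C$. The part of $Q_1-Q_2$ of degree $k+n$ is $(-u)^k(\widehat g_1+\widehat g_2)$, and it must vanish. Then $\widehat g_1=\widehat g_2=0$, a contradiction. So $g_1,g_2$ are non-negative constants, not both zero, and the claim follows.

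Surround $\Lambda$ by a small simplex within the generated cone. Each vertex uses finitely many generators, so $\Lambda$ is interior to the cone generated by the $\Lambda_{j,\zeta}$, with $\zeta$ in a finite set $Z\subset\mathcal C$. Enlarge $Z$ so that no nonzero member of $\mathcal P_k$ vanishes on it. These functionals span the dual of $\mathcal V$, and $\Lambda=\sum a_{j,\zeta}\Lambda_{j,\zeta}$ with all coefficients positive. Such a representation survives small perturbations of the functionals, with coefficients between two positive constants.

Let $G_\zeta$ be the cell $|x/H-\zeta|<\theta$, for a small fixed $\theta$. Replace $\Lambda_{j,\zeta}$ by the average of $\Lambda_{j,x_i/H}$ over the data points in $G_\zeta$. With the perturbed coefficients, set
\[
w^{(j)}=\sum_\zeta a_{j,\zeta}A_{G_\zeta},\qquad K_i^{(j)}=w_i^{(j)}P_j(x_i/H).
\]
Since $\mathcal V$ is invariant under dilations, $K^{(1)}(Q_1)+K^{(2)}(Q_2)=Q_1(0)+Q_2(0)$ on $\mathcal V$. The pairs $(Q,0)$ and $(0,Q)$ show that each kernel reproduces $\mathcal P_k$, so $K^{(j)}$ is the equivalent kernel of $w^{(j)}$. The pairs $(Q,Q)$ show that the average of the kernels reproduces $\mathcal P_r$. Its bias is $O(H^s)$ and its variance is $O(1/(NH^d))$.

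\medskip
\noindent{\bf Part (b).}
Construct $w^{(1)},w^{(2)}$ on the points of even index. For $0\le\tau\le1$, let $K^\tau$ be the equivalent kernel of $(1-\tau)w^{(1)}+\tau w^{(2)}$. Each cell $G_\zeta$ carries weight between two positive constants. For small $\theta$, the Gram matrices in the variable $x/H$ are therefore uniformly positive definite. So $K^\tau$ is continuous in $\tau$, with $\|K^\tau\|_1\le C$ and $\|K^\tau\|_2^2\le C/(NH^d)$.

Let $\widetilde Q$ be the ordinary least squares fit of degree $r$ to the points of odd index in $HU$. Its rescaled Gram matrix is also bounded below, which gives
\[
E\sup_{|x|\le CH}|f-\widetilde Q|^2\le CH^{2s}.
\]
By part (a), $K^\tau(\widetilde Q)-\widetilde Q(0)$ takes opposite values at $\tau=0$ and $\tau=1$. Choose its smallest zero $\tau$. The error of the corresponding fit is
\[
K^\tau(f-\widetilde Q)-(f-\widetilde Q)(0)+\sum_iK_i^\tau\varepsilon_i .
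\]
The errors in the last sum are independent of $\tau$. Hence the MSE is $O(H^{2s})$.

\medskip
\noindent{\bf Part (c).}
Let $t=0$ be the left endpoint. Almost surely the data points are distinct and positive. A weighting must then charge at least $k+1$ of them. By Cramer's rule and the Cauchy--Binet formula (Jacobi's identity), its fit is a convex combination of the polynomials which interpolate the data on sets $S$ of $k+1$ points. The same is true of any convex combination of fits; let $K$ be its kernel.

For a smooth $\phi$, the interpolation error at $0$ is
\[
\frac{\phi^{(k+1)}(\zeta_S)}{(k+1)!}\prod_{i\in S}(-x_i)
\]
for some $\zeta_S\in\Omega$. All the products have the same sign, and therefore
\[
|\phi(0)-K(\phi)|\le\frac{\sup|\phi^{(k+1)}|}{(k+1)!}\,|K(x^{k+1})| .
\]
Take $\phi=\chi(x/h)$, with $\chi$ from Appendix~A and $h=N^{-1/(2k+3)}$. Either $|K(x^{k+1})|\ge ch^{k+1}$ or $K(\phi)\ge1/2$. In the second case $\|K\|_2^2\ge c/(Nh)$, since $[0,h]$ contains $O(Nh)$ data points. For $f$ equal to a small multiple of $x^{k+1}$ on $\Omega$, both cases give MSE at least $ch^{2k+2}$. \hfill$\Box$

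\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. {\em Math.\ USSR Izvestija} {\bf 7} 345-356.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. {\em Ann.\ Statist.} {\bf 25} 1691-1708.

Cheng, M.-Y. and Peng, L. (2006). Simple and efficient improvements of multivariate local linear regression. {\em J. Multivariate Anal.} {\bf 97} 1501-1524.

Choi, E. and Hall, P. (1998). On bias reduction in local linear smoothing. {\em Biometrika} {\bf 85} 333-345.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. {\em Ann.\ Statist.} {\bf 21} 196-216.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. {\em Ann.\ Inst.\ Statist.\ Math.} {\bf 49} 79-99.

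Korovkin, P. P. (1960). {\em Linear Operators and Approximation Theory.} Delhi: Hindustan Publishing.

Loader, C. (1999). {\em Local Regression and Likelihood.} New York: Springer.

M\"uller, H. G. (1985). On the number of sign changes of a real function. {\em Periodica Mathematica Hungarica} {\bf 16} 209-213.

M\"uller, H. G. (1987). Weighted local regression and kernel methods for nonparametric curve fitting. {\em J. Amer.\ Statist.\ Assoc.} {\bf 82} 231-238.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. {\em Ann.\ Statist.} {\bf 22} 1346-1370.

Sidorenko, A. and Riedel, K. S. (1993). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044 (posted 2018).

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. {\em Ann.\ Statist.} {\bf 8} 1348-1360.

\end{document}
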